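\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Iterated Logarithms in the Optimal Buffer Allocation\\ for Line Networks with Distinct Erasure Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a line of packet erasure links with hop-by-hop feedback and finite relay buffers, and ask how much memory and how much delay are needed to bring the throughput within $\delta$ of the min-cut. For any fixed line with distinct erasure probabilities, we determine both quantities up to an additive constant as $\delta\to0$. The answers are explicit linear combinations of $\ln(1/\delta)$, $\ln\ln(1/\delta)$, $\ln\ln\ln(1/\delta)$ and so on. In particular, if the links improve strictly from source to destination, the best use of $N$ buffer slots gives almost all of them to the first relay, $\Theta(\ln N)$ to the second and $\Theta(\ln\ln N)$ to the third. We solve the same memory problem for the rate-based estimate of Vellambi, Torabkhani and Fekri. That estimate predicts the required memory up to a constant if and only if the links improve monotonically away from the bottleneck. Otherwise it falls short by an unbounded amount.
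\end{abstract}

\section{Introduction}
A line of lossy links with unlimited relay buffers carries packets at the rate of its worst link. With finite buffers, that link is sometimes blocked or starved, and some throughput is lost. Memory reduces the loss, but it has a cost and may add delay. A designer must therefore decide how much memory to install and where to put it.

Vellambi, Torabkhani and Fekri~\cite{VTF} modeled such lines by an exact Markov chain and developed iterative estimates of their throughput and delay. In their final example, the erasure probabilities are $(0.51,0.50,0.49,0.48)$ and 60 slots are shared among three relays. A numerical search with their estimate selects the sizes $(27,20,13)$. This paper starts from the question of what becomes of that split as the budget $N$ grows. One might expect three limiting proportions. We show instead that the optimal sizes have orders $N$, $\ln N$ and $\ln\ln N$.

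Buffer allocation has a long history in queueing theory and manufacturing. For tandem queues with blocking, the throughput is known to be concave in the buffer sizes when service is exponential~\cite{MS}, and to be unchanged when the line is reversed~\cite{Muth}. Optimal allocations have been studied structurally~\cite{GY} and numerically~\cite{HSB}. In practice, buffers are sized with decomposition approximations~\cite{Gershwin,LM}, which are close relatives of the rate-based estimate of~\cite{VTF}.

The closest asymptotic result we know is that of Anantharam~\cite{Ana}. To postpone the first overflow in a Jackson network, one should give each node a fixed fraction of the budget, inversely proportional to the logarithm of its effective service rate. That criterion counts an overflow at any node as a failure. Under blocking, a full buffer matters only through its effect on the bottleneck, and the answer changes completely. Also related are the decay rates given by the theory of quasi-birth-and-death processes when one buffer grows and the others are fixed~\cite{GD,MSY}, and the study of how such rates depend on truncation in two-node networks~\cite{KST}. The allocation problem requires estimates that remain accurate when all buffers grow at very different speeds. To our knowledge, the form of the optimum in this regime has not been identified before.

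Our results concern a fixed line with distinct erasure probabilities, operated within $\delta$ of the min-cut as $\delta\to0$. Theorem~\ref{thm:mem} gives the least total memory up to an additive constant. It also gives, to the same precision, the division of that memory among certain blocks of relays. Theorem~\ref{thm:est} gives the memory predicted by the rate-based estimate and identifies the lines on which the prediction is right. Theorem~\ref{thm:delay} gives the least mean delay up to an additive constant. The proofs use a path representation of the kind familiar for tandem queues with blocking~\cite{Martin} and time-expanded networks~\cite{HKM}, together with the standard change of measure that exchanges arrival and service rates. The new step is a recursion in which the blocking probability at one level enters the \emph{exponent} of the blocking probability at the level before it.

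Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:mem} treats memory, and Section~\ref{sec:delay} treats delay. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Network Model and Problem Statement}\label{sec:model}
We use the model of~\cite{VTF}. The nodes are $v_0,\dots,v_h$ with $h\ge2$, and link $j$ joins $v_{j-1}$ to $v_j$. It has erasure probability $\ve_j\in(0,1)$ and success probability $p_j=1-\ve_j$. Let $X_j(t)=1$ if link $j$ does not erase in epoch $t\in\mathbb Z$, and $X_j(t)=0$ otherwise. These variables are independent. We write $X_j(s,t]=\sum_{s<u\le t}X_j(u)$.

Relay $v_i$ holds at most $m_i\ge1$ packets. We put $\mce=(\ve_1,\dots,\ve_h)$, $\mcm=(m_1,\dots,m_{h-1})$ and $|\mcm|=\sum_i m_i$. The source always has packets, and the destination always has room. A node repeats a packet until the next node has stored it, and within an epoch it transmits before it receives. If the buffers start empty, the number $D_j(t)$ of packets that have crossed link $j$ by time $t$ satisfies $D_j(0)=0$ and
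\begin{equation}\label{eq:rec}
D_j(t)=\min\{D_j(t-1)+X_j(t),\ D_{j-1}(t-1),\ D_{j+1}(t)+m_j\}.
\end{equation}
The second term is absent for $j=1$ and the third for $j=h$.

The occupancies $n_i=D_i-D_{i+1}$ form a finite ergodic Markov chain. The throughput capacity and the mean packet delay are
\[
\mcc(\mce,\mcm)=\lim_{t\to\infty}\frac{\Ex D_j(t)}{t},\qquad
\mu(\mce,\mcm)=\frac{\sum_i\Ex n_i}{\mcc(\mce,\mcm)}.
\]
The limit does not depend on $j$. The second formula is Little's law, with expectations taken in steady state.

\emph{Throughout, $\mce$ is fixed and its entries are distinct.} The \emph{bottleneck} is the link $b$ with the least $p_j$, and the \emph{loss} of an allocation is $\ell(\mcm)=p_b-\mcc(\mce,\mcm)$. We seek
\[
S(\delta)=\min\{|\mcm|:\ell(\mcm)\le\delta\},\qquad
\mu_{\min}(\delta)=\inf\{\mu(\mce,\mcm):\ell(\mcm)\le\delta\}.
\]

The answers involve the following notions.
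\begin{itemize}
\item Put $\omega(p)=\ln\frac{p}{1-p}$, and $\theta_j=\omega(p_j)-\omega(p_b)>0$ for $j\ne b$.
\item A link $j\neq b$ is a \emph{record} if $p_j<p_i$ for every link $i$ that lies farther from $b$ on the same side. The set of records is $\mcr$. An end link is a record unless it is the bottleneck.
\item On each side of $b$, the records are numbered $1,2,\dots$ moving outward. The number of record $j$ is its \emph{depth} $d(j)$.
\item The \emph{block} of record $j$ consists of the relays between link $j$ and the preceding record on its side, or between links $j$ and $b$ if $d(j)=1$. Its total buffer size is $M_j$. The blocks partition the relays.
\end{itemize}

We write $\ln_k$ for the $k$-fold iterated natural logarithm and set
\[
L_0=1/\delta,\qquad L_k=\ln_k(1/\delta).
\]
The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants implied by $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\mce$.

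\section{Memory Requirement of Line Networks}\label{sec:mem}
We first express the loss through a shortest-path problem. We then bound it from both sides, deduce the optimal allocation, and compare the result with the rate-based estimate.

\subsection{Exact Representation of the Loss}
A \emph{cut} over $(s,t]$ is a sequence of moves among the positions $1,\dots,h$, during which a clock runs from $s$ to $t$. There are three kinds of move.
\begin{itemize}
\item A \emph{stay} at $j$ uses the next epoch $u$ and costs $X_j(u)$.
\item An \emph{advance} from $j$ to $j+1$ uses the next epoch and costs nothing.
\item A \emph{retreat} from $j+1$ to $j$ uses no time and costs $m_j$.
\end{itemize}
An \emph{excursion} from $j$ is a cut that leaves $j$ with its first move and ends when it first returns to $j$. The \emph{gain} of an excursion from $b$ over $(s,t]$ is $X_b(s,t]$ minus its cost. Let $R(t)\ge0$ be the largest total gain of a family of excursions from $b$ over disjoint subintervals of $(0,t]$.

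\begin{lem}\label{lem:cut}
The following hold.
\begin{itemize}
\item[a.] $D_j(t)$ is the least cost of a cut over $(0,t]$ that ends at $j$. Hence $\mcc$ is nondecreasing in each $m_i$ and each $p_j$.
\item[b.] If $\tilde D_j(0)\le0$ for all $j$, and $\tilde D$ satisfies (\ref{eq:rec}) with $\le$ in place of $=$, then $\tilde D\le D$.
\item[c.] $p_b-\mcc(\mce,\mcm)=\lim_{t\to\infty}\Ex R(t)/t$.
\item[d.] Reversing the order of the links and buffers does not change $\mcc$.
\item[e.] Let $\ell^-$ and $\ell^+$ be the losses of the lines formed by links $1,\dots,b$ and by links $b,\dots,h$, where a single link has loss zero. Then
$\max(\ell^-,\ell^+)\le\ell(\mcm)\le\ell^-+\ell^+$.
\end{itemize}
Parts a--d do not need distinct erasure probabilities, and part c holds with any link in the role of $b$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:cut}.
\end{IEEEproof}

Part d is the reversibility property~\cite{Muth} for this model. Parts d and e reduce the memory problem to lines whose first link is the bottleneck.

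\subsection{Bounds on the Loss}
In this subsection $b=1$. Let $j_1<\dots<j_q=h$ be the records, and put
\[
j_0=1,\qquad \vt_k=\theta_{j_k},\qquad B_k=M_{j_k}=m_{j_{k-1}}+\dots+m_{j_k-1}.
\]
Link $j_k$ is the worst link beyond $j_{k-1}$, so $\vt_1<\dots<\vt_q$.

The following heuristic motivates the bounds. Suppose that $p_1<p_2<\cdots$. The first buffer typically fills during $\Theta(m_1)$ epochs in which links 1 and 2 behave as if their rates were exchanged. Each packet that link 2 fails to pass on in this period, because the second buffer is full, makes the overflow more likely by a constant factor. The second buffer should therefore block with probability about $1/m_1$, which is far larger than $\delta$. This takes $\Theta(\ln m_1)$ slots, and the same reasoning then applies to the third buffer.

\begin{prop}\label{prop:up}
Let $b=1$. There is a positive integer $A$, depending only on $\mce$, such that the following allocation has loss at most $\delta/2$ for all sufficiently small $\delta$. Block $k$ receives $B_k=\lceil L_k/\vt_k\rceil+A$ slots. Each of its relays other than the first receives $w_k=\lceil2L_{k+1}/\vt_1\rceil$ of them, and the first receives the rest.
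\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:up}.
\end{IEEEproof}

\begin{prop}\label{prop:low}
Let $b=1$. There are constants $c$ and $m_0$ with the following property. For any $\mcm$, put $x_k=\max(B_k,m_0)$. Then there are $s_1,\dots,s_q\in(0,1]$ such that, with $s_{q+1}=0$,
\begin{equation}\label{eq:tower}
\ell(\mcm)\ge c\,s_1,\qquad s_k\ge c\exp\{-x_k(\vt_k-c\,s_{k+1})\}\quad(1\le k\le q).
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}

\subsection{The Optimal Allocation}
The two bounds match. From here on the bottleneck may be anywhere in the line. Put
\[
\Phi(\delta)=\sum_{j\in\mcr}\frac{\ln_{d(j)}(1/\delta)}{\theta_j}.
\]

\begin{thm}\label{thm:mem}
For a fixed line with distinct erasure probabilities,
\[
S(\delta)=\Phi(\delta)+O(1)\qquad\text{as }\delta\to0.
\]
Moreover, fix $A'\ge0$. Every allocation with $\ell(\mcm)\le\delta$ and $|\mcm|\le S(\delta)+A'$ satisfies
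\[
M_j=\frac{\ln_{d(j)}(1/\delta)}{\theta_j}+O(1)\qquad\text{for all }j\in\mcr,
\]
where the last constant may also depend on $A'$.
\end{thm}

The version for a fixed budget is as follows.

\begin{cor}\label{cor:budget}
Under the same assumptions, let $\mcm$ maximize the capacity subject to $|\mcm|=N$. Define
\[
\Lambda=\Bigg(\sum_{j\in\mcr:\,d(j)=1}\frac1{\theta_j}\Bigg)^{-1}\Bigg(N-\sum_{j\in\mcr:\,d(j)\ge2}\frac{\ln_{d(j)-1}N}{\theta_j}\Bigg).
\]
Then, as $N\to\infty$, we have $\ell(\mcm)=\Theta(e^{-\Lambda})$ and
\[
M_j=\frac{\Lambda}{\theta_j}+O(1)\quad\text{if }d(j)=1,\qquad
M_j=\frac{\ln_{d(j)-1}N}{\theta_j}+O(1)\quad\text{if }d(j)\ge2.
\]
\end{cor}
\begin{IEEEproof}
The theorem and the corollary are proved in Appendix~\ref{app:mem}.
\end{IEEEproof}

If the links improve monotonically away from the bottleneck on both sides, each block is a single relay. Every individual buffer size is then determined up to a constant.

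\subsection{Accuracy of the Rate-Based Estimate}
The rate-based estimate $\mcc^*(\mce,\mcm)$ of~\cite[Sec.~III-C]{VTF} treats each relay as a separate two-hop line. Let $Q(r,\sigma,m)$ be the capacity of a two-hop line with success probabilities $r,\sigma$ and buffer size $m$. The estimate assigns to link $j$ a starvation probability $\alpha_j\in[0,1)$ and a blocking probability $\beta_j\in[0,1)$, with $\alpha_1=\beta_h=0$. Put $r_j=p_j(1-\alpha_j)$ and $\sigma_j=p_j(1-\beta_j)$. By~\cite[Thm.~3]{VTF}, the defining equations of the estimate have a unique solution, and this solution conserves flow. In the present notation it satisfies
\begin{equation}\label{eq:est}
\mcc^*=p_j(1-\alpha_j)(1-\beta_j)=Q(r_i,\sigma_{i+1},m_i)\qquad(1\le j\le h,\ 1\le i<h).
\end{equation}
Let $S^*(\delta)=\min\{|\mcm|:\mcc^*(\mce,\mcm)\ge p_b-\delta\}$ be the memory requirement that the estimate predicts. It obeys the law of Theorem~\ref{thm:mem} with every link other than $b$ counted as a record.

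\begin{thm}\label{thm:est}
For a fixed line with distinct erasure probabilities,
\begin{equation}\label{eq:Sstar}
S^*(\delta)=\sum_{j\ne b}\frac{\ln_{|j-b|}(1/\delta)}{\theta_j}+O(1)\qquad\text{as }\delta\to0.
\end{equation}
Consequently, $S(\delta)-S^*(\delta)$ is bounded if $\ve_1<\dots<\ve_b>\dots>\ve_h$, and tends to $+\infty$ otherwise.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:est}.
\end{IEEEproof}

\section{Packet Delay}\label{sec:delay}
Capacity is symmetric under reversal of the line, but delay is not. When all buffers are large, the relays after the bottleneck are nearly empty and those before it are nearly full. This suggests that only the upstream part of $\Phi$ contributes to delay. A converse must also exclude allocations that use a small upstream buffer to throttle the source. The next theorem covers all allocations.

\begin{thm}\label{thm:delay}
For a fixed line with distinct erasure probabilities,
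\[
\mu_{\min}(\delta)=\frac1{p_b}\sum_{j\in\mcr,\ j<b}\frac{\ln_{d(j)}(1/\delta)}{\theta_j}+O(1)\qquad\text{as }\delta\to0.
\]
The allocation of Proposition~\ref{prop:up}, applied outward on both sides of the bottleneck, has loss at most $\delta$, memory $S(\delta)+O(1)$ and delay $\mu_{\min}(\delta)+O(1)$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:delay}.
\end{IEEEproof}

Thus, at a given throughput near the min-cut, one allocation minimizes both memory and delay up to additive constants.

\section{Examples}\label{sec:ex}
For the line $\mce=(0.51,0.50,0.49,0.48)$ of~\cite{VTF}, we have $b=1$, and the other links are records with
\[
\theta_2=\ln\tfrac{51}{49}\approx0.040,\qquad\theta_3=2\theta_2,\qquad\theta_4=\theta_2+\ln\tfrac{13}{12}\approx0.120.
\]
By Corollary~\ref{cor:budget}, every optimal use of $N$ slots has
\[
m_2=\theta_3^{-1}\ln N+O(1),\qquad m_3=\theta_4^{-1}\ln\ln N+O(1),
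\]
and its loss is $\Theta\big(e^{-\theta_2N}\sqrt N\,(\ln N)^{\theta_2/\theta_4}\big)$.

By Proposition~\ref{prop:low}, any allocation with loss at most $\delta$ has $m_1\ge L_1/\theta_2-O(1)$. Keeping the proportions $27:20:13$ therefore requires asymptotically at least $60/27\approx2.2$ times the optimal memory. Sizes proportional to $1/\theta_j$, the analogue of the rule in~\cite{Ana}, require at least $1.8$ times the optimum. These are asymptotic statements, and they do not conflict with the numerical result of~\cite{VTF} at $N=60$.

On this line the least delay stays bounded as $\delta\to0$. The reversed line needs the same memory, but its least delay is $S(\delta)/0.49+O(1)$ epochs.

For $\mce=(0.5,0.1,0.4)$, link 3 is the only record. Here
\[
S(\delta)=\frac{L_1}{\ln1.5}+O(1),\qquad S^*(\delta)=\frac{L_1}{\ln9}+\frac{L_2}{\ln1.5}+O(1).
\]
The true requirement is asymptotically about $5.4$ times the predicted one.

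\section{Conclusions}\label{sec:conc}
For a fixed line with distinct erasure probabilities, we determined the memory and the delay needed to approach the min-cut, each up to an additive constant. Only the bottleneck and the record links enter the formulas, and each step outward to a new record adds one more logarithm. Our constants are not claimed to be uniform in the number of hops or as two erasure probabilities approach each other. Lines with ties remain open, as does the exactly optimal division of memory inside a block of several relays.

\appendices

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
The least cost in part a is zero at $t=0$, and considering the last move shows that it satisfies (\ref{eq:rec}). Parts a and b now follow by induction on $t$ and, for each $t$, by downward induction on $j$.

Let $V(s,t)$ be the least cost of a cut from $b$ to $b$ over $(s,t]$. Such a cut consists of stays at $b$ and excursions from $b$. Hence $R(t)=X_b(0,t]-V(0,t)$. Any position can be reached from $b$ in exactly $h$ epochs at cost at most $h+|\mcm|$, so
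\[
D_b(t)\le V(0,t),\qquad V(-h,t)\le D_b(t)+h+|\mcm|.
\]
Thus $\Ex V(0,t)/t\to\mcc$, which proves part c.

Reversing both time and the order of the positions maps stays to stays, advances to advances, and retreats to retreats across the same relay. It preserves the law of $V(0,t)$, which proves part d.

Each excursion from $b$ lies on one side of $b$. If $R^-$ and $R^+$ are the largest total gains that use one side only, then $\max(R^-,R^+)\le R\le R^-+R^+$. Part e follows from part c.

\section{Proof of Proposition~\ref{prop:up}}\label{app:up}
In this appendix, $c$ and $K$ do not depend on $A$ or $\delta$. We take $A$ large, and then $\delta$ small depending on $A$.

Put $\xi_0=0$, $\xi_k=\sum_{i=1}^k1/L_i$ and $\eta_k=\vt_k-\xi_k$. Define $u_k\in(0,1)$ by $\omega(u_k)=\omega(p_1)+\xi_{k-1}$. Then $u_1=p_1$ and
\begin{equation}\label{eq:tilt}
\omega(p_{j_k})-\omega(u_k)=\eta_k+\frac1{L_k},\qquad \omega(p_{j_k})-\eta_k=\omega(u_{k+1}).
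\end{equation}
As $\delta\to0$, we have $u_k\to p_1$, $\eta_k\to\vt_k$ and $\xi_kB_k\to1/\vt_k$. Since $e^{-L_k}=1/L_{k-1}$, it follows that
\begin{equation}\label{eq:size}
e^{-\eta_kB_k}\le Ke^{-\vt_1A}/L_{k-1}.
\end{equation}

For $t\ge1$, let $\Gamma_k(t)$ be the least cost of an excursion from $j_{k-1}$ over $(0,t]$ that begins with an advance. It depends only on the links beyond $j_{k-1}$. Let $U_k(t)$ count the successes in the first $t$ epochs of an independent Bernoulli process with parameter $u_k$. We prove by downward induction on $k$ that
\begin{equation}\label{eq:green}
G_k(x):=\sum_{t\ge1}\Pr[U_k(t)-\Gamma_k(t)\ge x]\le Ke^{-\eta_k(x+B_k)}\qquad(x=1,2,\dots).
\end{equation}
This suffices. Indeed, $R(T)$ is at most the sum, over all subintervals of $(0,T]$, of the positive part of the best gain over that subinterval. Lemma~\ref{lem:cut}c and (\ref{eq:size}) then give
\[
\ell(\mcm)\le\sum_{x\ge1}G_1(x)\le Ke^{-\vt_1A}\delta\le\delta/2.
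\]

Fix $k$, and assume (\ref{eq:green}) for $k+1$ if $k<q$. Write $j=j_{k-1}$, $j'=j_k$, $\eta=\eta_k$, $u=u_k$ and $U=U_k$. Call the positions strictly between $j$ and $j'$ \emph{inner}. Each inner position $i$ has $\theta_i>\vt_k$.

\emph{Step 1: Decomposition.} Within an excursion from $j$, call an excursion from $j'$ to the right a \emph{detour}. Among the excursions attaining $\Gamma_k(t)$, choose one with the fewest detours. Each of its detours has the least possible cost for its interval. That cost is strictly less than the cost of staying at $j'$ throughout the interval.

The \emph{itinerary} of the excursion is its sequence of positions, with stays omitted and each detour recorded as a single visit to $j'+1$. It is a nearest-neighbor walk from $j$ to $j$. Fix an itinerary, the number of stays at each visit, and the length of each detour. Then $U(t)$ minus the cost is a sum of contributions from disjoint sets of epochs, and these are independent. After summing over its length, a visit to $i\in(j,j']$ contributes the measure
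\[
F_i(y)=\sum_{t\ge0}\Pr\big[U(t)-X_i(0,t]=y\big],\qquad y\in\mathbb Z,
\]
and a detour contributes
\[
F_*(y)=\sum_{t\ge1}\Pr\big[U(t)-\Gamma_{k+1}(t)=y,\ \Gamma_{k+1}(t)<X_{j'}(0,t]\big].
\]
For $k=q$ there are no detours, and $F_*=0$. Outside the detours, an advance contributes the law of $U(1)$, and a retreat across $v_i$ contributes a unit mass at $-m_i$. By the union bound, $G_k(x)$ is at most the sum, over itineraries, of the mass that the convolution of these measures gives to $[x,\infty)$.

\emph{Step 2: The individual measures.} For $F\ge0$ define
\[
\|F\|_1=\sum_ye^{\eta y}F(y),\qquad\|F\|_\infty=\sup_ye^{\eta y}F(y).
\]
Then $\|F*F'\|_1=\|F\|_1\|F'\|_1$ and $\|F*F'\|_\infty\le\|F\|_\infty\|F'\|_1$.

Let $\phi_i(\eta)=\Ex e^{\eta(U(1)-X_i(1))}$. A direct calculation gives
\begin{equation}\label{eq:phi}
1-\phi_i(\eta)=p_i(1-u)(1-e^{-\eta})\big(1-e^{\eta-\omega(p_i)+\omega(u)}\big).
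\end{equation}
Since $\|F_i\|_1=\sum_{t\ge0}\phi_i(\eta)^t$, equations (\ref{eq:tilt}) and (\ref{eq:phi}) yield
\[
\|F_i\|_1\le K\quad\text{for inner }i,\qquad\|F_{j'}\|_1\le KL_k.
\]

The walk $U(t)-X_{j'}(0,t]$ has steps in $\{-1,0,1\}$ and negative drift. It reaches a level $y\ge0$ with probability $e^{-(\omega(p_{j'})-\omega(u))y}\le e^{-\eta y}$. Once it reaches any level, its expected total time there is $1/(p_{j'}-u)$. Hence
\[
\|F_{j'}\|_\infty\le K.
\]

For a detour, write $e^{-\eta\Gamma}=e^{-\eta X}e^{\eta(X-\Gamma)}$ with $\Gamma=\Gamma_{k+1}(t)$ and $X=X_{j'}(0,t]$. The variables $U(t)$, $X$ and $\Gamma$ are independent. By (\ref{eq:tilt}), weighting the law of $X$ by $e^{-\eta X}$ and normalizing gives the law of $U_{k+1}(t)$. Since $\phi_{j'}(\eta)\le1$,
\begin{align*}
\|F_*\|_1&=\sum_{t\ge1}\phi_{j'}(\eta)^t\,\Ex\Big[e^{\eta(U_{k+1}(t)-\Gamma_{k+1}(t))};\ U_{k+1}(t)-\Gamma_{k+1}(t)\ge1\Big]\\
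&\le\sum_{x\ge1}e^{\eta x}G_{k+1}(x)\le Ke^{-\vt_1A}/L_k.
\end{align*}
The last step uses the induction hypothesis, (\ref{eq:size}), and $\eta_{k+1}-\eta_k\ge c$.

\emph{Step 3: Itineraries that reach $j'$.} Put $g=j'-j$. Such an itinerary has $g+l$ down steps for some $l\ge0$, and at most $4^{g+l}$ itineraries have a given $l$. The last retreats across the $g$ relays of the block cost $B_k$ in total. Each of the other $l$ down steps either ends a detour or is a retreat of cost $w_k$, because there is only one retreat across $v_j$. Each visit to $j'$ except the last is followed by one of these $l$ detours or retreats. Thus $j'$ is visited at most $l+1$ times.

Use $\|\cdot\|_\infty$ for one visit to $j'$ and $\|\cdot\|_1$ for every other factor. The sum of the convolutions over all these itineraries then has $\|\cdot\|_\infty$-norm at most
\[
Ke^{-\eta B_k}\sum_{l\ge0}\Big(KL_k\max\{e^{-\eta w_k},\|F_*\|_1\}\Big)^l.
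\]
For small $\delta$ we have $e^{-\eta w_k}\le L_k^{-3/2}$. By Step 2, the ratio of the series is therefore at most $1/2$ when $A$ is large and $\delta$ is small. Summing over $y\ge x$ shows that these itineraries contribute at most $Ke^{-\eta(x+B_k)}$.

\emph{Step 4: Itineraries that do not reach $j'$.} These exist only if there are inner positions. Fix a constant $\eta^+$ strictly between $\vt_k$ and the least $\theta_i$ over inner $i$. Use $\|\cdot\|_1$ with $\eta^+$ in place of $\eta$. By (\ref{eq:phi}), each visit has norm at most $K$. There is one retreat of cost $m_j$, and all other retreats cost $w_k$. The contribution is at most
\[
Ke^{-\eta^+(x+m_j)}\sum_{l\ge0}\big(Ke^{-\eta^+w_k}\big)^l\le Ke^{-\eta(x+B_k)}
\]
for small $\delta$, since $w_k\to\infty$ and $m_j/B_k\to1$. This proves (\ref{eq:green}).

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}
We begin with a lemma that holds for any position of the bottleneck. A single link is regarded as a line whose capacity is its success probability.

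\begin{lem}\label{lem:fast}
Consider a line assembled from links other than $b$, with fixed buffers and with capacity greater than $p_b$. Start it empty at time $s$, and let $D'_j(s,t)$ count the packets that cross its link $j$ during $(s,t]$. There are $c',K'>0$, depending on this line, such that
\[
\Pr\big[D'_j(0,t)\le X_b(0,t]+c't\big]\le K'e^{-c't}\qquad(t\ge0).
\]
\end{lem}
\begin{IEEEproof}
The mean of $D'_j(0,t)-X_b(0,t]$ grows linearly in $t$. This difference is a function of at most $ht$ independent variables. By Lemma~\ref{lem:cut}a, each of them changes it by at most one. The claim follows from the bounded differences inequality~\cite{McD}, which bounds the probability that such a function falls $z$ below its mean by $e^{-2z^2/(ht)}$.
\end{IEEEproof}

By Proposition~\ref{prop:up} and Lemma~\ref{lem:cut}, the capacity of any line with distinct erasure probabilities tends to its min-cut as all its buffers grow. Fix $m_0$ so that every line assembled from distinct links other than $b$, with all buffers equal to $m_0$, has capacity greater than $p_b$. There are finitely many such lines, so their constants in Lemma~\ref{lem:fast} depend only on $\mce$. Now let $b=1$.

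\emph{Step 1: Merging the blocks.} The counters of the links $j_0,\dots,j_q$ satisfy
\[
D_{j_k}(t)\le D_{j_k}(t-1)+X_{j_k}(t),\quad D_{j_k}(t)\le D_{j_{k-1}}(t-1),\quad D_{j_{k-1}}(t)\le D_{j_k}(t)+x_k.
\]
By Lemma~\ref{lem:cut}b, the line formed by these links with buffers $x_1,\dots,x_q$ has at least the capacity of the original line. It suffices to treat this merged line. We may thus assume that $h=q+1$, $m_k=x_k\ge m_0$ and $\theta_{k+1}=\vt_k$.

Let $\mathcal T_k$ be the line formed by links $k,\dots,h$, with the success probability of link $k$ changed to $p_1$. In particular, $\mathcal T_1$ is the given line.

\emph{Step 2: Trials.} Let $V_2(s,t)$ be the least cost of a cut from 2 to 2 over $(s,t]$ that avoids position 1. A \emph{trial} in $\mathcal T_1$, started at time 0, follows
\[
Z(t)=X_1(1,t]-V_2(1,t),\qquad t\ge1,
\]
until the first time $T$ at which $Z(T)<0$ or $Z(T)\ge m_1$. It \emph{succeeds} if $X_1(1)=1$ and $Z(T)\ge m_1$. In that case there is an excursion from 1 over $(0,T]$ with gain $1+Z(T)-m_1\ge1$.

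We have $V_2\ge D_2'$, where $D'$ refers to links $2,\dots,h$ with all buffers equal to $m_0$. Lemma~\ref{lem:fast} gives
\[
\Ex T\le1+\sum_{t\ge1}\Pr[Z(t)\ge0]\le K_0
\]
for a constant $K_0\ge1$ that does not depend on $\mcm$.

Start a new trial whenever one ends. The trials are independent and identically distributed, and $R(t)$ is at least the number of successful trials completed by time $t$. Define trials in each $\mathcal T_k$ in the same way, with a common bound $K_0$, and let $s_k$ be their success probability. The law of large numbers and Lemma~\ref{lem:cut}c give $\ell(\mcm)\ge s_1/K_0$.

\emph{Step 3: The recursion.} Every $\mathcal T_k$ has the same form as $\mathcal T_1$, so it suffices to bound $s_1$. Write $m=m_1$, $\theta=\theta_2$ and
\[
W(t)=X_1(0,t]-X_2(0,t],\qquad R_2(t)=X_2(0,t]-V_2(0,t).
\]
The process $R_2$ is nonnegative and nondecreasing. After a time shift, $s_1/p_1$ is the probability that $W+R_2$ reaches $[m,\infty)$ before it becomes negative.

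Let $\widetilde\Pr$ be the law under which $p_1$ and $p_2$ are exchanged. Under $\widetilde\Pr$, the walk $W$ has positive drift, and it stays nonnegative forever with probability $a=1-e^{-\theta}$. Moreover, if $q\geq2$, then $R_2$ is the process $R$ of the line $\mathcal T_2$.

Put $g=\lfloor am/(8K_0)\rfloor$. Let $y=\lfloor gs_2/2\rfloor$ if $gs_2\ge16/a$, and $y=0$ otherwise. Then
\[
c\,ms_2-K\le y\le m/2.
\]
We claim that $\widetilde\Pr[R_2(\lfloor m/2\rfloor)<y]\le a/2$. This is trivial if $y=0$, which includes the case $q=1$. Otherwise, consider the first $g$ trials in $\mathcal T_2$. By Markov's inequality, they last more than $m/2$ epochs with probability at most $a/4$. By Chebyshev's inequality, fewer than $gs_2/2$ of them succeed with probability at most $4/(gs_2)\le a/4$. This proves the claim.

Let $\tau$ be the first time at which $W=m-y$, so that $\tau\ge m/2$. The event
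\[
\mathcal F=\{\tau<\infty,\ W\ge0\text{ up to time }\tau,\ R_2(\lfloor m/2\rfloor)\ge y\}
\]
is determined by time $\tau$, and $\widetilde\Pr[\mathcal F]\ge a/2$. On $\mathcal F$, the process $W+R_2$ reaches $[m,\infty)$ before it becomes negative. The likelihood ratio of $\Pr$ to $\widetilde\Pr$ over the first $t$ epochs is $e^{-\theta W(t)}$. Therefore
\[
s_1\ge p_1\Pr[\mathcal F]=p_1e^{-\theta(m-y)}\,\widetilde\Pr[\mathcal F]\ge c\exp\{-m(\theta-c\,s_2)\},
\]
as required.

\section{Proofs of Theorem~\ref{thm:mem} and Corollary~\ref{cor:budget}}\label{app:mem}
The following deterministic lemma solves the recursion (\ref{eq:tower}).

\begin{lem}\label{lem:opt}
Fix positive numbers $c,\vt_1,\dots,\vt_q$, not necessarily ordered. Suppose that $x_k\ge0$ and $s_k\in(0,1]$ for $1\le k\le q$, that $s_{q+1}=0$, and that
\[
c\,s_1\le\delta,\qquad s_k\ge c\exp\{-x_k(\vt_k-c\,s_{k+1})\}\quad(1\le k\le q).
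\]
Put $\Delta_k=x_k-L_k/\vt_k$. As $\delta\to0$, the sum $\sum_k\Delta_k$ is bounded below by a constant. If it is also at most $A'$, then each $|\Delta_k|$ is bounded in terms of $A'$ and the fixed numbers.
\end{lem}
\begin{IEEEproof}
Put $z_k=\ln(1/s_k)-L_k$ and $z_{q+1}=+\infty$. Then $z_1\ge-K$ and $s_{k+1}=e^{-z_{k+1}}/L_k$. Taking logarithms in the hypothesis gives
\[
\vt_kx_k\ge L_k+z_k-K+c\,\frac{x_k}{L_k}\,e^{-z_{k+1}}.
\]
If $z_k\ge-L_k/2$ and $\delta$ is small, then $x_k\ge L_k/(3\vt_k)$. For some constant $c_1>0$ we then have
\begin{equation}\label{eq:Delta}
\Delta_k\ge z_k/\vt_k+c_1e^{-z_{k+1}}-K.
\end{equation}
Each function $\psi_k(z)=z/\vt_k+c_1e^{-z}$ is bounded below and tends to $+\infty$ as $|z|\to\infty$.

Suppose that $z_k<-L_k/2$ for some $k$, and take the least such $k$. For small $\delta$ we have $k\ge2$. Sum (\ref{eq:Delta}) over the indices below $k$, and use $\Delta_i\ge-L_i/\vt_i$ for $i\ge k$. This gives
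\[
\sum_i\Delta_i\ge c_1e^{L_k/2}-KL_k.
\]
The right side tends to $+\infty$. In this case the first claim holds, and for small $\delta$ the hypothesis of the second fails.

Otherwise (\ref{eq:Delta}) holds for every $k$, and
\[
\sum_k\Delta_k\ge z_1/\vt_1+\sum_{k=2}^q\psi_k(z_k)-K.
\]
The right side is bounded below. If the left side is at most $A'$, then $z_1,\dots,z_q$ are bounded. By (\ref{eq:Delta}), each $\Delta_k$ is then bounded below, and hence also above.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mem}]
Apply Proposition~\ref{prop:up} to links $b,\dots,h$ and to the reversal of links $1,\dots,b$, omitting a side that has no relays. By Lemma~\ref{lem:cut}d--e, the resulting allocation has loss at most $\delta$. Its size is $\Phi(\delta)+O(1)$.

Conversely, let $\ell(\mcm)\le\delta$. Then $\ell^-\le\delta$ and $\ell^+\le\delta$. Apply Proposition~\ref{prop:low} and Lemma~\ref{lem:opt} to each side, noting that $|x_k-B_k|\le m_0$. We obtain
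\begin{equation}\label{eq:sides}
\sum_{i<b}m_i\ge\sum_{j\in\mcr,\,j<b}\frac{L_{d(j)}}{\theta_j}-K,\qquad
\sum_{i\ge b}m_i\ge\sum_{j\in\mcr,\,j>b}\frac{L_{d(j)}}{\theta_j}-K.
\end{equation}
Thus $S(\delta)=\Phi(\delta)+O(1)$. If also $|\mcm|\le S(\delta)+A'$, then both inequalities in (\ref{eq:sides}) are tight up to a constant. The second claim of Lemma~\ref{lem:opt} then gives the block totals.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:budget}]
Put $\delta=\ell(\mcm)$. It is positive by Proposition~\ref{prop:low} and Lemma~\ref{lem:cut}e, and it tends to zero as $N\to\infty$. Optimality and monotonicity in the buffer sizes give $S(\delta)\le N<S(\delta/2)$. Since $\Phi(\delta/2)=\Phi(\delta)+O(1)$, we have
\[
N=S(\delta)+O(1)=\Phi(\delta)+O(1).
\]
Hence $L_1=\Theta(N)$, and $L_k=\ln_{k-1}N+O(1)$ for $k\ge2$. Substituting these into the last display gives $L_1=\Lambda+O(1)$. Theorem~\ref{thm:mem} completes the proof.
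\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
By Lemma~\ref{lem:cut}, $Q(r,\sigma,m)$ is symmetric and nondecreasing in $r$ and $\sigma$. Also, $r-Q(r,\sigma,m)$ is nondecreasing in $r$, because the gains of excursions from link 1 increase with $X_1$.

Let $f=1-Q/r$ be the blocking probability of the two-hop line. Suppose that $r<\sigma$, and put $\rho=e^{\omega(r)-\omega(\sigma)}$. The stationary law of the buffer satisfies $\pi_k=\pi_0\rho^k/(1-\sigma)$ for $1\le k\le m$. Hence $f=(1-\sigma)\pi_m=\pi_0\rho^m$. Combining this with $r(1-f)=\sigma(1-\pi_0)$ gives
\begin{equation}\label{eq:two}
f(r,\sigma,m)=\frac{(\sigma-r)\rho^m}{\sigma-r\rho^m},\qquad\text{so that}\qquad\Big(1-\frac r\sigma\Big)\rho^m\le f(r,\sigma,m)\le\rho^m.
\end{equation}

By (\ref{eq:est}), $\beta_i=f(r_i,\sigma_{i+1},m_i)$. The system (\ref{eq:est}) is unchanged if the line is reversed and $\alpha$ is exchanged with $\beta$. We therefore give the arguments only for the relays after the bottleneck.

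\emph{Upper bound.} Take $m_{b+k-1}=\lceil L_k/\theta_{b+k}\rceil+A$ for $1\le k\le h-b$, with $A$ large and then $\delta$ small. We show by downward induction that $\beta_{b+k}\le1/(2L_k)$ for $0\le k\le h-b$. This holds for $k=h-b$, since $\beta_h=0$.

Assume it for some $k\ge1$. Put $i=b+k-1$ and $r'=p_b/(1-1/L_{k-1})$. Then $\omega(\sigma_{i+1})-\omega(r')\ge\theta_{i+1}-K/L_k>0$, and so
\begin{equation}\label{eq:rho}
e^{-m_i(\omega(\sigma_{i+1})-\omega(r'))}\le\frac{Ke^{-\theta_{i+1}A}}{L_{k-1}}\le\frac1{2L_{k-1}},
\end{equation}
where $K$ does not depend on $A$. By (\ref{eq:two}),
\[
Q(r',\sigma_{i+1},m_i)>p_b\ge\mcc^*=Q(r_i,\sigma_{i+1},m_i).
\]
Thus $r_i<r'$. Now (\ref{eq:two}) and (\ref{eq:rho}) give $\beta_i\le1/(2L_{k-1})$, which completes the induction.

In particular, $\beta_b\le\delta/2$. With the symmetric choice of upstream buffers, $\alpha_b\le\delta/2$. Hence $\mcc^*\ge p_b-\delta$.

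\emph{Lower bound.} Let $\mcc^*\ge p_b-\delta$. We may assume that $|\mcm|\le1/\delta$. By (\ref{eq:est}), $\beta_b\le\delta/p_b$ and every $r_i$ is at least $r':=p_b-\delta$.

Fix $c_0\in(0,1)$ with $p_j(1-c_0)>p_b$ for all $j\ne b$. For $b\le i<h$, put $\sigma'=p_{i+1}(1-c_0\beta_{i+1})$. Then $\sigma'\ge\sigma_{i+1}$ and $\sigma'-r'\ge c$. Monotonicity and (\ref{eq:two}) give
\[
\beta_i\ge r_i-Q(r_i,\sigma_{i+1},m_i)\ge r'-Q(r',\sigma',m_i)\ge c\exp\{-m_i(\theta_{i+1}-c\,\beta_{i+1}+K\delta)\}.
\]
Since $m_i\delta\le1$, the term $K\delta$ can be absorbed into the leading constant. Apply Lemma~\ref{lem:opt} with $s_k=\beta_{b+k-1}$, $x_k=m_{b+k-1}$ and $\vt_k=\theta_{b+k}$. Together with the upstream side, this proves (\ref{eq:Sstar}).

\emph{Comparison.} The condition $\ve_1<\dots<\ve_b>\dots>\ve_h$ says that every link $j\neq b$ is a record. In that case the sum in (\ref{eq:Sstar}) equals $\Phi(\delta)$.

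On a side that contains a non-record, let $k$ be the least distance from $b$ to a non-record. The terms in $L_1,\dots,L_{k-1}$ from this side agree in the two sums. The record of depth $k$ has a smaller success probability than the link at distance $k$, so $L_k$ has a strictly larger coefficient in $\Phi$. The remaining terms are $o(L_k)$. Each such side therefore contributes an amount tending to $+\infty$ to $S(\delta)-S^*(\delta)$.

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}
Let $\bar n^-=\sum_{i<b}\Ex n_i$ and $\bar n^+=\sum_{i\ge b}\Ex n_i$ in steady state. If $b>1$, let $\mcc'$ be the capacity of the line formed by links $1,\dots,b-1$ with buffers $m_1,\dots,m_{b-2}$.

\begin{lem}\label{lem:occ}
The following hold, with constants that do not depend on $\mcm$.
\begin{itemize}
\item[a.] If $m_i\ge m_0$ for all $i>b$, then $\bar n^+\le K$.
\item[b.] If $b>1$ and $\mcc'>p_b$, then $\bar n^-\ge\sum_{i<b}m_i-K$.
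\item[c.] If $b>1$ and $\mcc'\le p_b$, then $\ell(\mcm)\ge c\,(1+\bar n^-)^{-2}$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(a) We may assume that $b<h$. Let $D'$ refer to links $b+1,\dots,h$ with all buffers equal to $m_0$. Take a cut attaining $D_h(t)$.

If it visits $b$, let its last advance from $b$ use epoch $s$. Then $D_h(t)\ge D_b(s-1)+D_h'(s,t)$, while $D_b(t)\le D_b(s-1)+1+X_b(s,t]$. If it does not visit $b$, then $D_h(t)\ge D'_h(0,t)$, while $D_b(t)\le X_b(0,t]$. In both cases
\[
\sum_{i\ge b}n_i(t)=D_b(t)-D_h(t)\le1+\sum_{s=0}^t\big(X_b(s,t]-D'_h(s,t)\big)^+.
\]
By Lemma~\ref{lem:fast}, the mean of the right side is bounded uniformly in $t$.

(b) Consider the set of vectors $(m_1,\dots,m_{b-2})$ for which $\mcc'>p_b$. By Dickson's lemma, any set of positive integer vectors of a given length has finitely many minimal elements in the coordinatewise order. Choose a minimal element $\mcm'$ of this set below the given vector. If $b=2$, it is the empty vector. Let $D'$ refer to links $1,\dots,b-1$ with buffers $\mcm'$.

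The number of free slots before the bottleneck is
\[
H(t)=\sum_{i<b}m_i+D_b(t)-D_1(t),\qquad0\le H(t)\le|\mcm|.
\]
Take a cut attaining $D_1(t)$. Suppose that it visits $b$, for the last time at time $s$. It then retreats to $b-1$, remains below $b$, and retreats at least once across each of $v_{b-2},\dots,v_1$. Hence
\[
D_1(t)\ge D_b(s)+\sum_{i<b}m_i-|\mcm'|+D'_1(s,t),
\]
and so $H(t)\le|\mcm'|+X_b(s,t]-D_1'(s,t)$.

If the cut does not visit $b$, then $0\le H(t)\le|\mcm|+X_b(0,t]-D_1'(0,t)$. By Lemma~\ref{lem:fast}, this case has probability tending to zero as $t\to\infty$. Therefore
\[
\lim_{t\to\infty}\Ex H(t)\le|\mcm'|+\sum_{u\ge0}\Ex\big(X_b(0,u]-D_1'(0,u)\big)^+<\infty.
\]
The bound depends only on $\mcm'$, which ranges over a finite set.

(c) Start the chain in steady state. Let $n^-=\sum_{i<b}n_i(0)$, and let $Y_j(t)$ count the packets that cross link $j$ during $(0,t]$. Let $D'$ refer to links $1,\dots,b-1$ with their given buffers, started empty and driven by the same channel variables.

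For $j<b$, the quantities $Y_j(t)-\sum_{i<j}n_i(0)$ satisfy the hypothesis of Lemma~\ref{lem:cut}b for this shorter line. Since $Y_b(T)\le Y_{b-1}(T)+n_{b-1}(0)$, we obtain
\[
Y_b(T)\le\min\big\{X_b(0,T],\ n^-+D'_{b-1}(0,T)\big\}.
\]
Splitting a cut at time $T$, and using $D'_j\ge D'_{b-1}$ for $j<b$, shows that
\[
D'_{b-1}(0,T+T')\ge D'_{b-1}(0,T)+D'_{b-1}(T,T+T').
\]
Hence $\Ex D'_{b-1}(0,T)\le\mcc'T\le p_bT$. The variable $X_b(0,T]$ is independent of $n^-$ and $D'$, so Jensen's inequality gives
\[
T\ell(\mcm)=\Ex\big[X_b(0,T]-Y_b(T)\big]\ge\Ex\big(X_b(0,T]-p_bT-\bar n^-\big)^+.
\]
By the central limit theorem, there is a constant $T_0$ such that $\Pr[X_b(0,T]-p_bT\ge\sqrt T]\ge c$ for all $T\ge T_0$. Taking $T=\lceil\max\{T_0,(1+\bar n^-)^2\}\rceil$ gives $T\ell(\mcm)\ge c$.
\end{IEEEproof}

To prove the theorem, put $\Phi^-=\sum_{j\in\mcr,\,j<b}L_{d(j)}/\theta_j$. The two-sided allocation from Proposition~\ref{prop:up} has loss at most $\delta$ and size $S(\delta)+O(1)$. Its upstream buffers total $\Phi^-+O(1)$, and all its buffers exceed $m_0$ when $\delta$ is small. By Lemma~\ref{lem:occ}a, its delay is at most
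\[
\frac{\Phi^-+K}{p_b-\delta}=\frac{\Phi^-}{p_b}+O(1).
\]

The converse is trivial if $b=1$. Let $b>1$ and $\ell(\mcm)\le\delta$. If $\mcc'>p_b$, then Lemma~\ref{lem:occ}b and (\ref{eq:sides}) give $\bar n^-\ge\Phi^--K$. If $\mcc'\le p_b$, then Lemma~\ref{lem:occ}c gives $\bar n^-\ge c\,\delta^{-1/2}-1$, which exceeds $\Phi^-$ for small $\delta$. In both cases
\[
\mu(\mce,\mcm)\ge\frac{\bar n^-}{p_b}\ge\frac{\Phi^-}{p_b}-K.
\]

\end{document}
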